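# A Short Elementary Proof of the Weighted HOSVD Error Bound for Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chao, Huang and Needell bounded the error of the weighted HOSVD algorithm, which estimates a tensor of low Tucker rank from noisy entries on a fixed sampling pattern. This note gives a short, self-contained proof of their theorem, with the same hypotheses, the same probability and explicit constants. The deterministic part rests on the inequality $\|M\|_F\le\sqrt{\operatorname{rank}M}\,\|M\|_2$. The random part rests on the moments of a scalar Gaussian. The proof invokes no subspace perturbation theorem, max-norm factorization or matrix concentration inequality.

## I. Introduction

Videos, medical scans and rating data are naturally stored as tensors, and often only some of their entries are recorded. Tensor completion estimates the rest from a structural assumption, usually low rank. When the recorded positions are fixed and unevenly spread, parts of the tensor may be unrecoverable, so the error is measured with weights. Foucart et al. [3] developed this viewpoint for matrices. Chao, Huang and Needell [1], [2] extended it to tensors through a weighted higher-order singular value decomposition (HOSVD), which they use to initialize total variation minimization.

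In this note I reprove their main result, the general upper bound for tensors of Tucker rank $\boldsymbol r$ [1, Theorem 2]. Three quantities must be controlled: the effect of the projections, the sampling bias and the noise. Each can be bounded by a general theorem, but in each case the instance needed here has a direct proof of a few lines. For completeness I also prove their rank-free bound [1, Theorem 1].

## II. Tensor Completion Problem

This section fixes the notation and then the problem.

### A. Preliminaries and Notations

Calligraphic letters denote tensors in $\mathbb R^{d_1\times\cdots\times d_n}$. The entrywise product is $\boxdot$, and $\mathcal T^{(\alpha)}$ is the entrywise power. For a set $\Omega$ of positions, $\mathbf 1_\Omega$ is its indicator tensor and $\mathcal T_\Omega=\mathbf 1_\Omega\boxdot\mathcal T$. Logarithms are natural, and $g$ is a standard normal variable.

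**Definition 1 (Norms).** The Frobenius norm $\|\cdot\|_F$ comes from the entrywise inner product $\langle\cdot,\cdot\rangle$. The largest absolute value of an entry is $\|\cdot\|_\infty$, and the largest singular value of a matrix is $\|\cdot\|_2$.

Since $\|M\|_F^2$ is the sum of the squared singular values of $M$,

$$\|M\|_F\le\sqrt{\operatorname{rank}M}\;\|M\|_2. \tag{1}$$

**Definition 2 (Matricization and mode-$k$ product).** The matrix $\mathcal T_{(k)}$ holds the entries of $\mathcal T$, with rows labelled by the $k$th index and columns by the remaining indices. The tensor $\mathcal T\times_kA$ is given by $(\mathcal T\times_kA)_{(k)}=A\,\mathcal T_{(k)}$. Products in different modes act on different indices, so they commute.

**Definition 3 (Tucker rank).** The Tucker rank of $\mathcal T$ is $\boldsymbol r=[r_1,\dots,r_n]$, where $r_k=\operatorname{rank}\mathcal T_{(k)}$.

### B. Problem Statement

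Fix a nonempty pattern $\Omega$ and a rank-one weight tensor $\mathcal W=\boldsymbol w_1\otimes\cdots\otimes\boldsymbol w_n$ with strictly positive entries. An unknown tensor $\mathcal T$ of Tucker rank $\boldsymbol r$ is observed through $\mathcal Y_\Omega=\mathcal T_\Omega+\mathcal Z_\Omega$, where $\mathcal Z$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma>0$. Independence is implicit in [1] and explicit in [2].

**Question 1.** How small is $\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})\|_F$ when $\widehat{\mathcal T}$ comes from a low-rank approximation of the reweighted data?

The reweighted data, and the discrepancy between the pattern and the weights, are

$$\mathcal B=\mathcal W^{(-1/2)}\boxdot\mathcal Y_\Omega,\qquad \mathcal D=\mathcal W^{(-1/2)}\boxdot\mathbf 1_\Omega-\mathcal W^{(1/2)}.$$

The answer involves three parameters for each mode $k$:

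- $N_k=d_k+\prod_{j\ne k}d_j$;
- $\lambda_k=\|\mathcal D_{(k)}\|_2$;
- $\mu_k^2$, the largest of all row sums and column sums of $(\mathcal W^{(-1)}\boxdot\mathbf 1_\Omega)_{(k)}$.

## III. Related Work

The theorem is stated in [1] without proof. The companion paper proves it in an appendix [2, Theorem B.1]. I did not have access to that appendix, so I compare with the shortest route I can assemble from the literature, including later work. That route has three parts.

*Projections.* Splitting the HOSVD error mode by mode is classical [4], [5]. For reweighted data, the resulting terms have been bounded by the Davis–Kahan theorem [6]. A better tool is the following. If $X$ has rank $r$ and $P$ projects onto the $r$ leading left singular vectors of $X+E$, then

$$\|(I-P)X\|_F\le2\sqrt r\,\|E\|_2.$$

I know this from Zhang and Xia [7]. Luo, Han and Zhang [8] sharpen it and obtain, for matrices, the constant $\sqrt5$ that appears below. Related tensor bounds are in [9]. Step 1 below is a condensed form of these ideas.

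*Bias.* The matrix theorem [3, Theorem 16] separates bias from noise, as I do. It controls the bias through the factorization theorem

$$\min_{M=UV^T}\|U\|_{2,\infty}\|V\|_{2,\infty}\le\sqrt{\operatorname{rank}M}\,\|M\|_\infty,$$

where $\|\cdot\|_{2,\infty}$ is the largest row norm. This is usually derived from John's ellipsoid theorem [10]. The rescaling in Step 2 is a device I recall from Lee, Shraibman and Špalek [11], who combine it with a dual description of the left-hand side. Applied directly to the bias, it needs neither the duality nor the factorization.

*Noise.* The tool in [3] is Tropp's inequality for matrix Gaussian series [12], which rests on Lieb's concavity theorem. An alternative is the matrix Khintchine inequality, whose short proof uses Gaussian integration by parts and a trace inequality [13, Section 7]. Lemma 1 below is a special case of Tropp's inequality. Its proof follows Buchholz's idea of bounding each pairing separately [14], in the closed-walk expansion familiar from, for example, [15]. Because the entries are independent, each pairing can be bounded without any operator inequality.

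None of the three estimates is new as a statement. The contribution is a proof of the whole theorem that dispenses with the general results behind them.

## IV. Weighted HOSVD Algorithm

The algorithm of [1] is as follows.

**Algorithm 1.** *Input:* $\mathcal Y_\Omega$, $\mathcal W$, $\boldsymbol r$.

1. For each $k$, choose $\widehat A_k$ minimizing $\|A-\mathcal B_{(k)}\|_2$ over matrices $A$ of rank at most $r_k$. The truncated SVD is the usual choice.
2. Let $\widehat U_k$ hold $r_k$ leading left singular vectors of $\widehat A_k$, and put $P_k=\widehat U_k\widehat U_k^T$.
3. Return $\widehat{\mathcal T}=\mathcal W^{(-1/2)}\boxdot(\mathcal B\times_1P_1\times_2\cdots\times_nP_n)$.

Thus $P_k$ is an orthogonal projection of rank $r_k$ with $P_k\widehat A_k=\widehat A_k$. Any minimizer may be used. In [1] the minimizations are over rank exactly $r_k$, or Tucker rank exactly $\boldsymbol r$. The proofs cover that convention too, because the only competitor they use has exactly that rank.

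## V. Main Results

Both theorems assume the setting of Section II-B. The first concerns the exact best approximation and does not see the rank.

**Theorem 1** ([1, Theorem 1]). *Let $\widehat{\mathcal X}$ be nearest to $\mathcal B$ in Frobenius norm among tensors of Tucker rank at most $\boldsymbol r$, and let $\widehat{\mathcal T}=\mathcal W^{(-1/2)}\boxdot\widehat{\mathcal X}$. Put $\mu^2=\|\mathcal W^{(-1)}\boxdot\mathbf 1_\Omega\|_\infty$. With probability at least $1-2^{-|\Omega|/2}$,*

$$\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})\|_F\le4\sigma\mu\sqrt{|\Omega|\log2}+2\|\mathcal T\|_\infty\|\mathcal D\|_F.$$

The second is the main theorem.

**Theorem 2** ([1, Theorem 2], with explicit constants). *Let $\widehat{\mathcal T}$ be the output of Algorithm 1, and put*

$$\delta_k=2\sigma\mu_k\sqrt{r_k\log N_k}+r_k\lambda_k\|\mathcal T\|_\infty.$$

*With probability at least $1-\sum_{k=1}^n1/N_k$,*

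$$\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})\|_F\le\Big(5\sum_{k=1}^n\delta_k^2\Big)^{1/2}\le\sqrt5\sum_{k=1}^n\delta_k.$$

The last expression gives the bound of [1] with implied constant $2\sqrt5$, for every order $n$.

## VI. Proofs

### A. The Noise

**Lemma 1.** *Let $G$ be an $a\times b$ matrix with independent entries $G_{ij}\sim\mathcal N(0,v_{ij})$. Suppose that every row sum and column sum of $(v_{ij})$ is at most $\nu^2$, where $\nu>0$. Then*

$$\mathbb P\Big(\|G\|_2>2\nu\sqrt{\log(a+b)}\Big)\le\frac1{a+b}.$$

*Proof.* By scaling and transposing, assume $\nu=1$ and $a\le b$. View each position $e=(i,j)$ as an edge joining row $i$ to column $j$. For $p\ge1$,

$$\|G\|_2^{2p}\le\operatorname{tr}\big((GG^T)^p\big)=\sum G_{e_1}\cdots G_{e_{2p}},$$

where the sum runs over closed walks of length $2p$ starting at a row, and $e_t$ is the edge crossed at step $t$.

The moment $\mathbb E g^m$ is the number of ways to split $m$ objects into pairs: it is $0$ for odd $m$ and $(m-1)!!$ for even $m$. Applying this to each edge and using independence gives Wick's formula,

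$$\mathbb E\,G_{e_1}\cdots G_{e_{2p}}=\sum_\pi\ \prod_{\{s<t\}\in\pi}v_{e_s}\,\mathbf 1\{e_t=e_s\},$$

where $\pi$ ranges over the pairings of $\{1,\dots,2p\}$.

Fix $\pi$ and the starting row. The product is nonnegative, so we may enlarge the sum to all walks, closed or not. For each pair $s<t$, assign the factor $v_{e_s}$ to step $s$ and the factor $\mathbf 1\{e_t=e_s\}$ to step $t$. Whatever the earlier steps were, the factor of a step sums to at most $1$ over the edges at the current vertex. For the first kind of factor this is the hypothesis, and for the second at most one edge qualifies. Summing out the steps from last to first therefore gives at most $1$.

There are $a$ starting rows and $\mathbb E g^{2p}$ pairings, so

$$\mathbb E\|G\|_2^{2p}\le a\,\mathbb E g^{2p}.$$

This also holds for $p=0$. Summing the power series of $\cosh$ gives $\mathbb E\cosh(u\|G\|_2)\le a\,\mathbb E\cosh(ug)=ae^{u^2/2}$ for $u>0$. By Markov's inequality,

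$$\mathbb P(\|G\|_2>u)\le\frac{ae^{u^2/2}}{\cosh(u^2)}\le2ae^{-u^2/2}\le(a+b)e^{-u^2/2}.$$

Take $u=2\sqrt{\log(a+b)}$. ∎

### B. Proof of Theorem 2

Put $\mathcal X=\mathcal W^{(1/2)}\boxdot\mathcal T$ and $\mathcal G=\mathcal W^{(-1/2)}\boxdot\mathcal Z_\Omega$. Then

$$\mathcal E:=\mathcal B-\mathcal X=\mathcal D\boxdot\mathcal T+\mathcal G. \tag{2}$$

Write $\varepsilon_k=\|\mathcal E_{(k)}\|_2$. Since $\mathcal W_{(k)}$ has rank one and positive entries, $\mathcal X_{(k)}$ is $\mathcal T_{(k)}$ with its rows and columns rescaled by positive numbers. Hence it has rank $r_k$.

**Step 1: the projections.** The matrix $\mathcal X_{(k)}$ is a competitor in the definition of $\widehat A_k$. So both matrices lie within spectral distance $\varepsilon_k$ of $\mathcal B_{(k)}$. In the identity

$$(I-P_k)\mathcal X_{(k)}=(I-P_k)(\mathcal X_{(k)}-\widehat A_k), \tag{3}$$

the left side has rank at most $r_k$, and the right side has spectral norm at most $2\varepsilon_k$.

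The maps $\Pi_k:\mathcal S\mapsto\mathcal S\times_kP_k$ are commuting orthogonal projections on the space of tensors. The weighted error equals $\mathcal X-\Pi_1\cdots\Pi_n\mathcal B$, which telescopes to

$$\sum_{k=1}^n\Pi_1\cdots\Pi_{k-1}(I-\Pi_k)\mathcal X\;-\;\Pi_1\cdots\Pi_n\mathcal E.$$

These $n+1$ terms are pairwise orthogonal, because $\Pi_k$ annihilates the $k$th and fixes all later ones. Projections do not increase norms, so (1) and (3) give

$$\begin{aligned}\|\mathcal W^{(1/2)}\boxdot(\mathcal T-\widehat{\mathcal T})\|_F^2&\le\sum_{k=1}^n\|(I-P_k)\mathcal X_{(k)}\|_F^2+\|P_n\mathcal E_{(n)}\|_F^2\\&\le4\sum_{k=1}^nr_k\varepsilon_k^2+r_n\varepsilon_n^2\;\le\;5\sum_{k=1}^nr_k\varepsilon_k^2.\end{aligned} \tag{4}$$

**Step 2: the bias.** For unit vectors $\boldsymbol x,\boldsymbol y$, put $M=\operatorname{diag}(\boldsymbol x)\,\mathcal T_{(k)}\operatorname{diag}(\boldsymbol y)$. Then $\operatorname{rank}M\le r_k$ and $\|M\|_F^2\le\|\mathcal T\|_\infty^2\sum_{i,j}x_i^2y_j^2=\|\mathcal T\|_\infty^2$. Let $Q$ be the orthogonal projection onto the column space of $M$. By Cauchy–Schwarz and (1),

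$$\boldsymbol x^T(\mathcal D\boxdot\mathcal T)_{(k)}\,\boldsymbol y=\langle\mathcal D_{(k)},M\rangle=\langle Q\mathcal D_{(k)},M\rangle\le\sqrt{r_k}\,\lambda_k\|\mathcal T\|_\infty.$$

Hence $\|(\mathcal D\boxdot\mathcal T)_{(k)}\|_2\le\sqrt{r_k}\,\lambda_k\|\mathcal T\|_\infty$.

**Step 3: conclusion.** The entries of $\mathcal G_{(k)}$ are independent centered Gaussians with variances $\sigma^2(\mathcal W^{(-1)}\boxdot\mathbf 1_\Omega)_{(k)}$. Lemma 1 applies with $\nu=\sigma\mu_k$ and $a+b=N_k$. By a union bound, with probability at least $1-\sum_k1/N_k$,

$$\|\mathcal G_{(k)}\|_2\le2\sigma\mu_k\sqrt{\log N_k}\quad\text{for all }k.$$

On this event, (2) and Step 2 give $\sqrt{r_k}\,\varepsilon_k\le\delta_k$. Substituting in (4) proves the theorem. ∎

### C. Proof of Theorem 1

This is the standard nearest-point argument. The tensor $\mathcal X$ above has Tucker rank $\boldsymbol r$, so $\|\widehat{\mathcal X}-\mathcal B\|_F\le\|\mathcal E\|_F$. By (2),

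$$\|\mathcal X-\widehat{\mathcal X}\|_F\le2\|\mathcal E\|_F\le2\|\mathcal T\|_\infty\|\mathcal D\|_F+2\mu\|\mathcal Z_\Omega\|_F.$$

Since $\mathbb Ee^{g^2/4}=\sqrt2$, we have $\mathbb E\exp\big(\|\mathcal Z_\Omega\|_F^2/(4\sigma^2)\big)=2^{|\Omega|/2}$. By Markov's inequality, $\|\mathcal Z_\Omega\|_F$ exceeds $2\sigma\sqrt{|\Omega|\log2}$ with probability at most $2^{|\Omega|/2}\,2^{-|\Omega|}=2^{-|\Omega|/2}$. ∎

### D. Discussion

The elementary route loses nothing against the tools it replaces. Step 2 gives the same constant as the factorization theorem, and the proof of Lemma 1 gives the same tail as Tropp's inequality. The event in Step 3 does not involve $\mathcal T$, so Theorem 2 holds on it for all tensors $\mathcal T$ simultaneously.

Some estimate like Lemma 1 is unavoidable. Take $n=2$ and $r_1=r_2=1$, and use the same leading singular pair of $\mathcal B$ in both modes. Then $\|\mathcal W^{(1/2)}\boxdot\widehat{\mathcal T}\|_F=\|\mathcal B\|_2$, so the weighted error tends to $\|\mathcal G\|_2$ as $\mathcal T\to0$. Every proof of Theorem 2 therefore bounds the spectral norm of the weighted noise.
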